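# Optimal density estimation on the real line under unknown dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate, under $\mathbb L^1$ loss, the common density of $n$ real observations whose $\beta$-mixing rate is arbitrary and unknown. We build one estimator and compare it with the piecewise polynomial estimator of fixed degree whose partition is chosen with knowledge of the density and of the mixing rate. For every density and every rate, its worst-case risk is at most a constant times that of this oracle, plus a remainder of order $\sqrt{\log n/n}$ when the rate is summable. We then find the order of the minimax risk, for every mixing rate, over weak Besov classes with dominated tails and large enough radii. The estimator attains this risk whenever its order is at most $(\log n)^{-\alpha}$, where $\alpha$ is the smoothness. When the tails are fat enough, only finite range dependence preserves the rate of independent data.

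## 1. Introduction

Let $X_1,\dots,X_n$ be real random variables that share a density $f$. We want to recover $f$ in $\mathbb L^1$ distance without knowing how the observations depend on each other.

For independent data, Sart [Sar23] found the exact order of the minimax risk over classes of possibly unbounded densities with smoothness $\alpha$, sparsity index $p$ and tails of the type $|x|^{-1/\theta}$. In his Section 2.2.5 he suggests treating mixing data. He also identifies the obstacle, which is the need for a sharp bound on the stochastic error, uniform over the choices open to the estimator.

Much of the literature on density estimation under mixing seeks conditions under which dependence is harmless. Viennet [Vie97] showed that linear estimators keep their $\mathbb L^2$ rates when the $\beta$-mixing coefficients are summable. Adaptive estimators are studied in [TV98, CM02, Ler11, AJ17], under decay conditions on the coefficients and for losses other than $\mathbb L^1$. Empirical process bounds are given in [DMR95, Rio17] and, for non-summable coefficients, in [DM24]. We know of no result giving the minimax risk for a general mixing rate, or showing how dependence interacts with the tails of $f$.

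We first make no assumption on $f$. The benchmark is then the risk of the best partition, which for independent data is bounded by a bias term plus $\sum_I\sqrt{P(I)/n}$. Birgé [Bir89] proved that the Grenander estimator achieves such a bound when $f$ is monotone. For general densities and independent data, [HJOR20] obtains a similar bound with an extra factor $\sqrt{\log n}$, and [ADLS17] obtains one in terms of the number of cells. Theorems 1 and 2 identify the benchmark for every mixing rate and show that one estimator attains it, up to a constant and an explicit remainder.

Theorem 3 then gives the minimax risk over the weak Besov classes of [Sar23], for every mixing rate and large enough radii. If the coefficients decay as $k^{-b}$ with $b>0$, its order is

$$n^{-1/\left(1+1/\alpha+\max\{1,\ \kappa+1/b\}\right)},\qquad\text{where}\quad \kappa=\frac{\theta(\alpha+1-1/p)}{\alpha(1-\theta)},\tag{1}$$

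except for a logarithmic factor, which we determine, when $\kappa+1/b=1$. The effects of tails and of dependence therefore add up. In particular, summable coefficients are not enough to keep the independent rate on the real line.

The main tool is Theorem 5, which bounds the empirical error uniformly over all partitions. Its proof combines the couplings of Berbee and Goldstein [Ber79, Gol79] with chaining along a variance measure, as in [Vie97] and [Rio17]. The new step is to halve the time blocks while refining the space partition. This is what avoids any logarithmic loss, whatever the mixing rate.

Unlike [Sar23], we give no fast algorithm, and we do not track the dependence on the radii of the classes.

Throughout, $n\ge3$, $P$ is the law with density $f$, and $P_n$ is the empirical measure. The letters $c,C$ denote positive quantities whose values may vary. Section 2 defines the estimator and Section 3 states the results. The remaining sections contain the proofs.

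## 2. Estimation procedure

### 2.1. Mixing rates

For random vectors $U,V$, let $\beta(U,V)\in[0,1]$ be the total variation distance between their joint law and the product of their laws. A *mixing rate* is any non-increasing sequence $\beta=(\beta(k))_{k\ge0}$ in $[0,1]$ with $\beta(0)=1$. We write $\mathscr P(f,\beta)$ for the set of laws of $(X_1,\dots,X_n)$ under which each $X_i$ has density $f$ and

$$\beta\big((X_1,\dots,X_i),(X_{i+k},\dots,X_n)\big)\le\beta(k)\qquad\text{for all } i,k\ge1 \text{ with } i+k\le n .$$

Stationarity is not required. For an integer $T\ge1$ and $u>0$, set

$$B(T)=\sum_{k=0}^{T-1}\beta(k),\qquad G_T(u)=\sum_{k=0}^{T-1}\min\{u,\beta(k)\},\qquad \beta^{-1}(u)=\big|\{k\ge0:\beta(k)\ge u\}\big| .$$

The function $G_T$ is concave, $G_T(0)=0$, $G_T(1)=B(T)$, and

$$G_T(u)=\int_0^u\min\{T,\beta^{-1}(v)\}\,dv .\tag{2}$$

### 2.2. Outline

Fix a degree $d\ge0$. A *partition* $m$ is a partition of $\mathbb R$ into finitely many cells of the form $(x,y]\cap\mathbb R$. Let $\mathcal S_m$ be the space of integrable functions that are polynomial of degree at most $d$ on each cell. The approximation error and the stochastic error of $m$ are

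$$e(m)=\inf_{g\in \mathcal S_m}\|f-g\|_1,\qquad \Delta(m)=\sum_{I\in m}|P_n(I)-P(I)| .$$

Let $\pi_1\ge\dots\ge\pi_{|m|}$ be the masses that a measure $\mu$ gives to the cells of $m$. We define

$$\Sigma_{T,\beta}(m,\mu)=\sum_{l=1}^{|m|}\Bigg(\frac1n\sum_{k=0}^{T-1}\min\Big\{\pi_l,\frac{\beta(k)}l\Big\}\Bigg)^{1/2},\qquad \Sigma_T(m)=\Sigma_{T,\beta}(m,P).\tag{3}$$

For independent data, $\Sigma_T(m)=\sum_I\sqrt{P(I)/n}$.

To interpret (3), think of a sequence that spends a fraction $\beta(k)$ of its time in runs of more than $k$ equal values. If these runs are spread over about $l$ cells of mass $\pi_l$, lag $k$ adds about $\min\{\pi_l,\beta(k)/l\}/n$ to the variance of each. Runs longer than $T$ are treated as outliers, at the price $\beta(T)$.

We use (3) as a penalty for every member of a finite list of mixing rates, and let a distant part of the sample choose among the resulting estimators. Both steps are minimum distance rules in the manner of [Yat85, DL01].

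### 2.3. Definition of the estimator

Let $P'$ and $P''$ be the empirical measures of the first and of the last $\lfloor n/3\rfloor$ observations, and let $J=\lceil\log_2n\rceil$. Let $\Lambda$ be the set of pairs $\lambda=(T,\bar\beta)$ such that:

- $T\in\{1,\dots,n\}$;
- $(\bar\beta(k))_{0\le k<n}$ is non-increasing, starts at $1$, takes its values in $\{1,1/2,\dots,2^{-J}\}$, and is constant on each range $2^i\le k<2^{i+1}$.

Then $|\Lambda|\le n4^J\le4n^3$. For $\lambda\in\Lambda$ and $g\in \mathcal S_m$, set

$$\operatorname{pen}_\lambda(m)=L\Big[\Sigma_{T,\bar\beta}(m,P')+\frac{|m|T}n\Big],$$

$$\operatorname{crit}_\lambda(g,m)=\sup_{m'}\Big\{\sum_{I\in m'}\Big|P'(I)-\int_Ig\Big|-\operatorname{pen}_\lambda(m')\Big\}+2(d+1)\operatorname{pen}_\lambda(m).$$

Here $L$ is a numerical constant fixed in Section 4.3. By right continuity, all suprema over partitions may be restricted to rational endpoints, so they are measurable.

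Let $\hat f_\lambda$ minimize $\operatorname{crit}_\lambda$ to within $1/n$ over the pairs $(g,m)$ with rational coefficients and endpoints. Let $\Phi$ be the set of functions $\operatorname{sign}(\hat f_\lambda-\hat f_{\lambda'})$ with $\lambda,\lambda'\in\Lambda$. Our estimator is $\hat f=\hat f_{\hat\lambda}$, where $\hat\lambda$ minimizes

$$\max_{\varphi\in\Phi}\Big|\int\varphi\hat f_\lambda-P''(\varphi)\Big| .$$

It uses only the data and the degree $d$.

## 3. Theoretical results

### 3.1. A risk bound for all densities

Define

$$\mathcal R_n(f,\beta)=\inf_{m,\ 1\le T\le n}\Big\{e(m)+\Sigma_T(m)+\frac{|m|T}n+\beta(T)\Big\},$$

$$\rho_n(\beta)=\inf_{T\ge1}\Big\{\sqrt{\frac{B(T)\log n}n}+\frac{T\log n}n+\beta(T)\Big\}.$$

The remainder $\rho_n(\beta)$ is $O(\sqrt{\log n/n})$ when $\beta$ is summable. It is $O((\log n/n)^{b/(1+b)})$ when $\beta(k)=O(k^{-b})$ with $b<1$.

**Theorem 1.** *For every density $f$, every mixing rate $\beta$ and every law in $\mathscr P(f,\beta)$,*

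$$\mathbb E\|\hat f-f\|_1\le C\big[\mathcal R_n(f,\beta)+\rho_n(\beta)\big],$$

*where $C$ depends only on $d$.*

The next result shows that $\mathcal R_n$ is the right benchmark. For each $m$, let $\tilde f_m$ be any estimator with values in $\mathcal S_m$ such that $\int_I\tilde f_m=P_n(I)$ for every bounded cell $I$. Histograms and projection estimators are examples.

**Theorem 2.** *For all $f$, $\beta$ and $m$, there is a stationary sequence with law in $\mathscr P(f,\beta)$ for which*

$$\mathcal R_n(f,\beta)\le C\big[\mathbb E\|\tilde f_m-f\|_1+\rho_n(\beta)\big],$$

*where $C$ is numerical. Consequently, for some $C'$ depending only on $d$,*

$$\sup_{\mathscr P(f,\beta)}\mathbb E\|\hat f-f\|_1\le C'\Big[\inf_m\ \sup_{\mathscr P(f,\beta)}\mathbb E\|\tilde f_m-f\|_1+\rho_n(\beta)\Big].$$

In this comparison $f$ is fixed. The suprema run only over the dependence structures allowed by $\beta$.

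### 3.2. Classes of functions

We use the weak classes of [Sar23]. Take a bi-orthogonal wavelet basis from [CDF92] made of bounded, compactly supported functions $\phi=1_{[0,1]},\psi,\bar\phi,\bar\psi$. We assume that $\bar\phi,\bar\psi$ are of class $C^\tau$ and that $\psi$ is orthogonal to the polynomials of degree less than $\tau$, for an integer $1\le\tau\le d+1$.

For $j\ge0$ let $\psi_{j,k}=2^{j/2}\psi(2^j\cdot-k)$, and let $\psi_{-1,k}=\phi(\cdot-k)$. Define $\bar\psi_{j,k}$ likewise. With $c_{j,k}=\int f\psi_{j,k}$, we have $f=\sum_{j\ge-1}\sum_k c_{j,k}\bar\psi_{j,k}$ in $\mathbb L^1$ [Sar23, Appendix H].

Write $\|x\|_{p,\infty}=\sup_{t>0}t\,|\{k:|x_k|\ge t\}|^{1/p}$, which means the supremum norm when $p=\infty$. Let $F_{j,k}=P([2^{-j}(k-\frac12),2^{-j}(k+\frac12)])$. Consider

$$p\in(0,\infty],\qquad (1/p-1)_+<\alpha<\tau,\qquad \theta\in[0,1)\cap[0,p].\tag{4}$$

The class $\mathcal F=\mathcal F_{\alpha,p,\theta}(R,M)$ consists of the densities such that, for all $j\ge0$,

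$$\|c_{j,\cdot}\|_{p,\infty}\le R\,2^{-j(\alpha+1/2-1/p)}\qquad\text{and}\qquad\|F_{j,\cdot}\|_{\theta,\infty}^\theta\le M2^{j(1-\theta)}.$$

When $\theta=0$, the second condition means that at most $M2^j$ of the $F_{j,k}$ are non-zero. This is the compactly supported case.

### 3.3. Minimax rates

Let $\gamma=\alpha/(2\alpha+1)$, and let $\kappa$ be as in (1). Set

$$r_n(\beta)=\int_0^1\min\Big\{1,\ \frac{\beta^{-1}(u)}{n\,u^{1+1/\alpha+\kappa}}\Big\}^{\gamma}du\qquad\text{if }\theta>0,$$

$$r_n(\beta)=\min_{1\le T\le n}\Big\{\frac{B(T)}T+\Big(\frac Tn\Big)^{\alpha/(\alpha+1)}\Big\}\qquad\text{if }\theta=0.$$

**Theorem 3.** *Assume (4), and let $R,M$ be large enough in terms of $\alpha,p,\theta$ and the basis. For every mixing rate $\beta$ and every $n\ge 3$,*

$$c\,r_n(\beta)\le\inf_{\tilde f}\ \sup_{f\in\mathcal F}\ \sup_{\mathscr P(f,\beta)}\mathbb E\|\tilde f-f\|_1\le C\,r_n(\beta).$$

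*The lower bound already holds for stationary sequences. The estimator $\hat f$ achieves the upper bound whenever $r_n(\beta)\le(\log n)^{-\alpha}$. The constants depend neither on $n$ nor on $\beta$.*

The condition on $r_n(\beta)$ holds for large $n$ as soon as $\beta(k)=O(k^{-b})$ for some $b>0$. For $\theta>0$, computing the integral gives the following orders. We set $1/b=0$ in the first two rows.

| Mixing rate | $\kappa+1/b<1$ | $\kappa+1/b=1$ | $\kappa+1/b>1$ |
|---|---|---|---|
| independence | $n^{-\gamma}$ | $n^{-\gamma}\log n$ | $n^{-1/(1+1/\alpha+\kappa)}$ |
| $e^{-ck}$ | $n^{-\gamma}$ | $n^{-\gamma}(\log n)^{1+\gamma}$ | $(n/\log n)^{-1/(1+1/\alpha+\kappa)}$ |
| $(k+1)^{-b}$ | $n^{-\gamma}$ | $n^{-\gamma}\log n$ | $n^{-1/(1+1/\alpha+\kappa+1/b)}$ |

For $p\ne1$, the first row is the rate of [Sar23]. For $p=1$, that paper works with a smaller class. When $\theta=0$, the table holds with $\kappa=0$, except that $b=1$ gives $(\log n/n)^\gamma$.

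The formulas also tell us exactly when a fixed mixing rate is harmless.

- If $\theta=0$, the independent rate is preserved if and only if $\sum_k\beta(k)<\infty$.
- If $0<\kappa<1$, it is preserved if and only if $\int_0^1(\beta^{-1}(u)\,u^{-1-1/\alpha-\kappa})^\gamma du<\infty$.
- If $\kappa\ge1$, it is preserved if and only if $\beta(k)=0$ for some $k$. Indeed, the integral is then governed by $u\to0$, so $\beta^{-1}$ has to be bounded.

### 3.4. About the mixing condition

The variance of a fixed histogram depends only on the laws of the pairs $(X_i,X_j)$. One might hope that Theorem 1 holds with pairwise coefficients. It does not.

**Proposition 4.** *Let $K$ be an even divisor of $n$. There are exchangeable, pairwise independent, uniform variables $X_1,\dots,X_n$ on $[0,1]$ for which every estimator $\tilde f$ satisfies*

$$\mathbb E\|\tilde f-1_{[0,1]}\|_1\ge\frac K{4n}\big(1-R_K(\tilde f)\big).$$

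*Here $R_K(\tilde f)$ is the maximal risk of $\tilde f$ for independent data drawn from a histogram with $K$ equal bins on $[0,1]$.*

An estimator that obeys Theorem 1 for independent data has $R_K\le1/2$ when $n/K$ is a large constant and $n$ is large. Its risk at the uniform density then stays away from zero under pairwise independence. The proof is in Appendix B.

## 4. Proof of Theorem 1

The core of the proof is the following uniform bound.

**Theorem 5.** *There is a numerical constant $C_0$ such that, for all $n,T\ge1$ and every law in $\mathscr P(f,\beta)$,*

$$\mathbb E\sup_m\Big(\Delta(m)-C_0\Big[\Sigma_T(m)+\frac{|m|T}n\Big]\Big)_+\le C_0\Big[\sqrt{\frac{B(T)}n}+\frac Tn+\beta(T)\Big].$$

### 4.1. Intermediate lemmas

Formula (3) defines a number $\Sigma(\pi)$ for any list $\pi$ of $K$ non-negative numbers. If $\pi_1\ge\dots\ge\pi_K$, then $\Sigma(\pi)=\sum_l\sqrt{g_l/n}$ with $g_l=G_T(l\pi_l)/l$. The sequence $(g_l)$ is non-increasing.

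**Lemma 1.**

1. *$\Sigma$ is non-decreasing in each entry, and subadditive under concatenation of lists.*
2. *$\Sigma(\pi)\le2\sqrt{K\,G_T(\sum_l\pi_l)/n}$.*
3. *$|\Sigma(\pi)-\Sigma(\pi')|\le\sqrt{KT\|\pi-\pi'\|_1/n}$ for two lists of length $K$.*
4. *If $x_l\ge0$ and $\sum_{l\in S}x_l\le G_T(\sum_{l\in S}\pi_l)$ for all $S$, then $\sum_l\sqrt{x_l/n}\le2\Sigma(\pi)$. In particular $\sqrt{B(T)/n}\le2\Sigma_T(m)$ for every $m$.*

*Proof.* The term $\min\{u,\beta(k)/l\}$ increases with $u$ and decreases with $l$, and concatenation can only increase ranks. This gives 1. Item 2 follows from $l\pi_l\le\sum_{l'}\pi_{l'}$.

For 3, note that sorting does not increase $\ell^1$ distances and that $g_l$ is $T$-Lipschitz in $\pi_l$. Then apply the Cauchy–Schwarz inequality.

For 4, apply Cauchy–Schwarz to each group $2^i\le l<2^{i+1}$. This yields $\sum_l\sqrt{x_l}\le\sum_i2^i\sqrt{g_{2^i}}\le2\sum_l\sqrt{g_l}$. The last claim is the case $x_l=B(T)\pi_l$, which is admissible because $G_T$ is concave. ∎

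We use two classical couplings; see [Ber79, Gol79] and [Rio17, Chapter 5].

**Lemma 2.** *The following hold on an enlarged probability space.*

1. *If $\beta((U_1,\dots,U_{i-1}),U_i)\le\eta$ for all $i$, there are independent vectors $U_i^*$ with the laws of the $U_i$ such that $\mathbb P(U_i^*\ne U_i)\le\eta$.*
2. *Given $U$ and $V=(V_1,\dots,V_q)$, there is $V^*$ with the law of $V$, independent of $U$, such that $\mathbb P(V_k^*\ne V_k)\le\beta(U,(V_k,\dots,V_q))$ for all $k$ simultaneously.*

### 4.2. Proof of Theorem 5

Since $G_{2T}\le2G_T$, we may assume that $T=2^h$. Cut $\{1,\dots,n\}$ into consecutive blocks of length $T$, the last one possibly shorter. Let $H$ be the union of the odd blocks, or that of the even blocks. By the triangle inequality, it suffices to prove the bound with $P_n-P$ replaced by $\nu=n^{-1}\sum_{i\in H}(\delta_{X_i}-P)$, with $H$ non-empty.

**Step 1: a chain of couplings.** For $0\le s\le h$, let $q_s=2^{-s}T$. Call *$s$-blocks* the non-empty sets $H\cap(aq_s,(a+1)q_s]$ with $a\in\mathbb N$. We construct sequences $X^{(s)}=(X_i^{(s)})_{i\in H}$ whose $s$-blocks are independent and have the same laws as those of $X$.

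Lemma 2.1 provides $X^{(0)}$, with $\mathbb P(X_i^{(0)}\ne X_i)\le\beta(T)$. To pass from $X^{(s)}$ to $X^{(s+1)}$, apply Lemma 2.2 to the two $(s+1)$-blocks inside each $s$-block, independently for different $s$-blocks. An $s$-block containing only one $(s+1)$-block is left as it is. The first half is unchanged, and the $k$-th term of the second half changes with probability at most $\beta(k)$.

Set $\nu_s=n^{-1}\sum_{i\in H}(\delta_{X_i^{(s)}}-P)$ and $\nu_{h+1}=0$. Then

$$\mathbb E|\nu-\nu_0|(\mathbb R)\le2\beta(T).\tag{5}$$

Moreover $|\nu_s-\nu_{s+1}|\le M_s$, where

$$M_s=\frac1n\sum_{i\in H}1_{X_i^{(s)}\ne X_i^{(s+1)}}\big(\delta_{X_i^{(s)}}+\delta_{X_i^{(s+1)}}\big)\ \ (s<h),\qquad M_h=\frac1n\sum_{i\in H}\big(\delta_{X_i^{(h)}}+P\big).$$

Both $\nu_s$ and $M_s$ are sums, over the $s$-blocks, of independent random measures with total variation at most $2q_s/n$. At most $2n/q_s$ of these blocks have a second half. Hence, for all Borel sets $A$ and all $s\le h$,

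$$q_s\,\mathbb EM_s(A)\le4G_T(P(A)).$$

**Step 2: a dominating measure.** Let $Q_{ii'}$ be the first marginal of $|\mathcal L(X_i,X_{i'})-P\otimes P|$. Then $Q_{ii'}(A)\le2\min\{P(A),\beta(|i-i'|)\}$. So $Q'=n^{-1}\sum_{|i-i'|<T}Q_{ii'}$ satisfies $Q'(A)\le4G_T(P(A))$. The inequality $2|\varphi(x)\varphi(y)|\le\varphi^2(x)+\varphi^2(y)$ gives, for all $s$ and all bounded $\varphi$,

$$\operatorname{Var}\nu_s(\varphi)\le Q'(\varphi^2)/n.\tag{6}$$

Define

$$Q=Q'+\sum_{s=0}^h2^{-s}q_s\,\mathbb EM_s,\qquad\text{so that}\quad Q(A)\le12\,G_T(P(A)).\tag{7}$$

The measure $Q$ has no atoms. We can therefore build a tree of half-open intervals, rooted at $\mathbb R$, in which each node is split into $8$ children of equal $Q$-mass. A node at level $\ell$ has mass $v_\ell=8^{-\ell}Q(\mathbb R)$.

Let $\ell_*\ge0$ be the first level with $v_\ell\le T^2/n$, and set

$$a_\ell=\sqrt{v_\ell/n}\quad(\ell<\ell_*),\qquad a_{\ell_*+s}=q_s/n\quad(0\le s\le h).$$

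Then $a_\ell\ge T/n$ for $\ell\le\ell_*$. For all $\ell$, we have $v_\ell\le na_\ell^2$ and $\sum_{\ell'\ge\ell}a_{\ell'}\le4a_\ell$. Finally, a node $A$ at level $\ell=\ell_*+s$ satisfies

$$\mathbb EM_s(A)\le\frac{2^sv_\ell}{q_s}\le\frac{4^{-s}T^2}{nq_s}=a_\ell.\tag{8}$$

**Step 3: decomposition of the error.** For a node $A$ at level $\ell$, with children $A'$, put

$$\xi(A)=\sum_{A'}|\nu_0(A')|\ \ \text{if }\ell<\ell_*,\qquad \xi(A)=M_s(A)+\sum_{A'}|\nu_{s+1}(A')|\ \ \text{if }\ell=\ell_*+s.$$

Given $m$, let $S_0=\{\mathbb R\}$. For $\ell\ge1$, let $S_\ell$ be the set of nodes at level $\ell$ that are not contained in a cell of $m$. These sets form a rooted subtree, and $k_\ell=|S_\ell|\le|m|$.

Write $V(\mu,A)=\sum_{I\in m}|\mu(I\cap A)|$. For a signed measure $\mu$ and $A\in S_\ell$, with sums running over the children of $A$,

$$V(\mu,A)\le\sum_{A'}|\mu(A')|+\sum_{A'\in S_{\ell+1}}V(\mu,A').$$

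We also have $V(\nu_s,A)\le M_s(A)+V(\nu_{s+1},A)$. Descend the tree with the first inequality, applying the second one beforehand at each level $\ell_*+s$. Since $\nu_{h+1}=0$, we obtain

$$\sum_{I\in m}|\nu_0(I)|\le\sum_{\ell=0}^{\ell_*+h}\ \sum_{A\in S_\ell}\xi(A).\tag{9}$$

**Step 4: uniformity in $m$.** Let $S$ be a fixed set of $k$ nodes at level $\ell$. We claim that

$$\mathbb E\exp\Big(\frac1{4a_\ell}\sum_{A\in S}\xi(A)\Big)\le e^{4k}.\tag{10}$$

Let $\mu$ be the measure, $\nu_0$ or $\nu_{s+1}$, that appears in $\xi$. Let $\varphi$ take a value $\pm1$ on each of the $8k$ children and vanish elsewhere. Then $\mu(\varphi)/(2a_\ell)$ is a sum of independent centred variables bounded by $1$, and by (6) its variance is at most $k$. Using $e^y\le1+y+y^2$ for $y\le1$ and summing over the signs, we get

$$\mathbb E\exp\Big(\frac{1}{2a_\ell}\sum_{A\in S}\sum_{A'}|\mu(A')|\Big)\le2^{8k}e^k.$$

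When $\ell=\ell_*+s$, (8) and the inequality $e^y\le1+2y$ on $[0,1]$ also give $\mathbb E\exp(\sum_{A\in S}M_s(A)/(2a_\ell))\le e^k$. Now (10) follows by Cauchy–Schwarz.

Each node of a subtree keeps one of the $2^8$ subsets of its children. So the weights $2^{-8(k_0+\dots+k_{\ell-1})}$ sum to one over all rooted subtrees $(S_0,\dots,S_\ell)$. By (10), the variable

$$Y_\ell=\max_{(S_0,\dots,S_\ell)}\Big\{\frac1{4a_\ell}\sum_{A\in S_\ell}\xi(A)-6(k_0+\dots+k_\ell)\Big\}$$

satisfies $\mathbb E(Y_\ell)_+\le\mathbb Ee^{Y_\ell}\le1$. Inequality (9) now shows that, simultaneously for all $m$,

$$\sum_{I\in m}|\nu_0(I)|\le96\sum_\ell a_\ell k_\ell+4\sum_\ell a_\ell(Y_\ell)_+ .\tag{11}$$

The last term has expectation at most $16a_0\le C[\sqrt{B(T)/n}+T/n]$.

**Step 5: the size of the subtree.** The levels $\ell\ge\ell_*$ contribute at most $2|m|T/n$ to $\sum_\ell a_\ell k_\ell$.

For the other levels, note that each cell $I$ meets at most two members of $S_\ell$. A member of $S_\ell$ that meets no cell with $Q(I)\ge v_\ell$ is covered by cells with $Q(I)<v_\ell$. Hence $k_\ell\le2\sum_I\min\{1,Q(I)/v_\ell\}$. Summing two geometric series for each cell, and then using (7) with Lemma 1.4, we find

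$$\sum_{\ell<\ell_*}a_\ell k_\ell\le C\sum_{I\in m}\sqrt{Q(I)/n}\le C\,\Sigma_T(m).$$

Together with (5) and (11), this proves Theorem 5. ∎

### 4.3. Proof of Theorem 1

Let $C_1=5C_0$ and $L=C_1^2+2C_1$.

**Lemma 3.** *For each $\beta$ and each $T\le n$, there is $\lambda\in\Lambda$, not depending on $f$, such that for all $m$ and all laws in $\mathscr P(f,\beta)$,*

$$\mathbb E\|\hat f_\lambda-f\|_1\le3e(m)+C\Big[\Sigma_T(m)+\frac{|m|T}n+\beta(T)\Big].$$

*Proof.* For $k\ge1$, let $\bar\beta(k)$ be the smallest allowed value that is at least $\beta(2^{\lfloor\log_2k\rfloor})$, and take $\lambda=(T,\bar\beta)$. Then $\beta(k)\le\bar\beta(k)\le2\beta(\lfloor k/2\rfloor)+1/n$, so

$$\Sigma_T(m)\le\Sigma_{T,\bar\beta}(m,P)\le2\Sigma_T(m)+|m|T/n .$$

Let $\Delta'(m)=\sum_I|P'(I)-P(I)|$. Apply Theorem 5 to the first $\lfloor n/3\rfloor\ge n/5$ observations. With Lemma 1.4, it gives a variable $Z\ge0$ such that, for all $m$,

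$$\Delta'(m)\le C_1\Big[\Sigma_T(m)+\frac{|m|T}n\Big]+Z,\qquad \mathbb EZ\le C\Big[\Sigma_T(m)+\frac Tn+\beta(T)\Big].$$

By Lemma 1.3, replacing $P$ by $P'$ changes $\Sigma_{T,\bar\beta}(m,\cdot)$ by at most $\sqrt{\Delta'(m)|m|T/n}$. Using $C_1\sqrt{xy}\le x/2+C_1^2y/2$, we deduce that, for all $m$,

$$\Delta'(m)\le\operatorname{pen}_\lambda(m)+2Z,\qquad\operatorname{pen}_\lambda(m)\le C\Big[\Sigma_T(m)+\frac{|m|T}n+Z\Big].\tag{12}$$

Now let $g\in\mathcal S_m$ and $g'\in\mathcal S_{m'}$. Each cell of the common refinement of $m$ and $m'$ shares its right endpoint with a cell of $m$ or $m'$ that contains it, and this assignment is injective. Cut each such cell into at most $d+1$ intervals on which $g-g'$ has constant sign. By Lemma 1.1, the resulting partition $m''$ satisfies

$$\operatorname{pen}_\lambda(m'')\le(d+1)[\operatorname{pen}_\lambda(m)+\operatorname{pen}_\lambda(m')].$$

It follows that

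$$\|g-g'\|_1=\sum_{I\in m''}\Big|\int_I(g-g')\Big|\le\operatorname{crit}_\lambda(g,m)+\operatorname{crit}_\lambda(g',m').$$

For a rational pair $(g,m)$, this gives $\|\hat f_\lambda-g\|_1\le2\operatorname{crit}_\lambda(g,m)+1/n$. By (12),

$$\operatorname{crit}_\lambda(g,m)\le\|f-g\|_1+2Z+2(d+1)\operatorname{pen}_\lambda(m).$$

Take expectations and use (12) again. The bound extends to all pairs $(g,m)$ by continuity. ∎

Set $W=\max_{\varphi\in\Phi}|(P''-P)(\varphi)|\le2$. Testing against $\operatorname{sign}(\hat f-\hat f_\lambda)$ gives $\|\hat f-\hat f_\lambda\|_1\le2\|\hat f_\lambda-f\|_1+2W$. Hence

$$\|\hat f-f\|_1\le3\min_\lambda\|\hat f_\lambda-f\|_1+2W.$$

It remains to show that $\mathbb EW\le C\rho_n(\beta)$. Values $T>n/3$ in the definition of $\rho_n$ need no argument, since $W\le2$. Let $T\le n/3$. Making the first and last thirds of the sample independent changes $\mathbb EW$ by at most $2\beta(T)$. We may then treat $\Phi$ as a fixed set of at most $16n^6$ functions.

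Apply (5) and (6) to the odd and to the even blocks of the last third. Bernstein's inequality and a union bound give

$$\mathbb EW\le C\Big[\sqrt{B(T)\log n/n}+T\log n/n+\beta(T)\Big].$$

With Lemma 3, this proves Theorem 1. ∎

## 5. Proof of Theorem 2

### 5.1. Least favourable sequences

Our lower bounds use sequences that stay frozen for random stretches of time. Markov chains with long holding times play a similar role in [DMR94].

**Lemma 4.** *Let $T\le n$. Let $f_0,\dots,f_T$ be non-negative functions whose sum is a density $f$, and set $w_t=\int f_t$. Assume that*

$$\sum_{t>k}w_t\le\beta(k)/16\qquad\text{for all }k\ge0.\tag{13}$$

*One can associate with $(f_t)$ a stationary sequence with law in $\mathscr P(f,\beta)$, so that the following hold.*

1. *If $\int_If_t\le w_t/2$ for all $t\ge1$, and $\sigma^2=n^{-1}\sum_{t\ge1}t\int_If_t$, then*
$$\mathbb E|P_n(I)-P(I)|\ge c\min\{\sigma,n\sigma^2/T\}.$$
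2. *If $(f_t')$ has the same masses as $(f_t)$ and $f_0'=f_0$, then the Kullback divergence between the laws of the two samples is at most*
$$\sum_{t\ge1}\frac{4n}t\int\frac{(f_t-f_t')^2}{f_t'}.$$

*Proof.* Let $w=\sum_{t\ge1}w_t\le1/16$, and choose $\zeta\in[1,2]$ with $1-e^{-\zeta w}=w$. For each $i\in\mathbb Z$ and $t\ge1$, independently, place on $\{i,\dots,i+t-1\}$ a Poisson number of *runs*, with mean $\zeta w_t/t$. Each run receives an independent uniform priority and an independent value with density $f_t/w_t$.

Let $X_i$ be the value of the run of highest priority that covers $i$. If no run covers $i$, draw $X_i$ independently from $f_0/w_0$. The sequence is stationary. A run of length $t$ determines $X_i$ with probability $w_t$, so $X_i$ has density $f$.

The probability that some run contains both $i$ and $i+k$ is at most $2\sum_{t>k}w_t\le\beta(k)/8$. Deleting these runs makes $(X_j)_{j\le i}$ and $(X_j)_{j\ge i+k}$ independent. The mixing coefficient at lag $k$ is thus at most $3\beta(k)/8$.

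Let $N_t$ be the number of runs of length $t$ that meet $\{1,\dots,n\}$. The $N_t$ are independent Poisson variables with $\mathbb EN_t\le4nw_t/t$. The law of the positions and priorities depends only on $(w_t)$. Conditioning on them, and bounding the Kullback divergence by the $\chi^2$ divergence, gives 2.

For 1, put $p_t=w_t^{-1}\int_If_t\le1/2$. For a run $a$, let $t_a$ be its length, $Y_a$ its value, and $n_a\le t_a$ the number of observations it determines. Let

$$S=\sum_an_a(1_{Y_a\in I}-p_{t_a}).$$

Given everything except the $Y_a$, the variable $S$ is centred and differs from $n(P_n-P)(I)$ by a constant. Hence $n\mathbb E|(P_n-P)(I)|\ge\mathbb E|S|/2$.

By Cauchy–Schwarz, $\mathbb E\sum_{t_a=t}n_a^2\ge(nw_t)^2/\mathbb EN_t\ge ntw_t/4$. With $v=n^2\sigma^2$, this gives $\mathbb ES^2\ge v/8$. The variable $U=\sum_tt^2p_tN_t$ satisfies $\mathbb EU\le4v$ and $\operatorname{Var}U\le T^2\mathbb EU$. Therefore

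$$\mathbb ES^4\le\mathbb E[3U^2+T^2U]\le48v^2+16T^2v.$$

We conclude with Hölder's inequality $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}(\mathbb ES^4)^{-1/2}$. ∎

### 5.2. Proof of Theorem 2

The estimator $\tilde f_m$ vanishes on the unbounded cells, and $\mathbb E|P_n(I)-P(I)|\le2P(I)$. Hence

$$\mathbb E\|\tilde f_m-f\|_1\ge\max\{e(m),\ \mathbb E\Delta(m)/2\}.$$

We shall construct at most two sequences. Let $D$ be the larger of their values of $\mathbb E\Delta(m)$. It suffices to prove that $\mathcal R_n\le e(m)+C(D+\rho_n)$.

Let $\pi_1\ge\pi_2\ge\dots$ be the masses of the cells, and set $N(T)=\sum_l\min\{\pi_l,T/n\}$. Let $T\in\{1,\dots,n\}$ be the smallest integer with $\beta(T)\le N(T)$, and write $N=N(T)$. Then

$$N\ge T/n\qquad\text{and}\qquad\beta(T-1)\ge N/2.$$

Let $K$ be the number of cells with $\pi_l>T/n$. Keep these cells, and merge the others into at most $K+1$ intervals, whose total mass is $N-KT/n$. Using this partition and Lemmas 1.1 and 1.3, we get

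$$\mathcal R_n\le e(m)+\sum_{l\le K}\sqrt{g_l/n}+7N,\qquad\text{where } g_l=G_T(l\pi_l)/l.\tag{14}$$

In both constructions below, each $f_t$ is proportional to $f$ inside each cell, and $f_0=f-\sum_{t\ge1}f_t$.

*The term $N$.* If $N<2T/n$, then $\rho_n\ge\min\{T/n,\beta(T-1)\}\ge N/2$. Otherwise, let $f_T$ give mass $x_l=\min\{\pi_l,T/n\}/32$ to the $l$-th cell, and let $f_t=0$ for $0<t<T$. Then (13) holds and $x_l\le w_T/2$. Lemma 4.1 gives $D\ge c\sum_lx_l=cN/32$. In both cases,

$$N\le C(D+\rho_n).\tag{15}$$

*The term $l=1$.* For any $T'$ we have $g_1\le B(T)\le B(T')+T\beta(T')$. Hence $\sqrt{g_1/n}\le\rho_n+T/n\le\rho_n+N$.

*The terms $2\le l\le K$.* For $i\ge1$, let $y_i=\max\{2^j\pi_{2^j}:j\ge i,\ 2^j\le K\}$, with $\max\emptyset=0$. Let $z_i=G_T(y_i)-G_T(y_{i+1})$. Since $\sqrt{G_T(y_i)}\le\sum_{j\ge i}\sqrt{z_j}$,

$$\sum_{l=2}^K\sqrt{g_l}\le\sum_{i\ge1}\sqrt{2^iG_T(y_i)}\le4\sum_{i\ge1}\sqrt{2^iz_i}.\tag{16}$$

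For $u\in(y_{i+1},y_i]$, assign the mass $du/16$ to $f_t$ with $t=\min\{T,\beta^{-1}(u)\}$. Share it equally among the cells of ranks $2^{i-1}\le l\le2^i$.

If this range of $u$ is non-empty, then $y_i=2^i\pi_{2^i}$, so each of these cells receives at most $\pi_l/8$. A cell belongs to at most two groups, so $f_0\ge0$. Condition (13) holds because $\beta^{-1}(u)>k$ if and only if $u\le\beta(k)$. Each group has at least two cells, so Lemma 4.1 applies to every cell.

By (2), a cell of the $i$-th group has $n\sigma_l^2\ge2^{-i}z_i/16$. Since $\min\{\sigma,n\sigma^2/T\}\ge\sigma-T/n$, we obtain

$$\sum_i\sqrt{2^iz_i/n}\le C\sum_{l\le K}\sigma_l\le C(D+KT/n)\le C(D+N).$$

Combining this with (14), (15) and (16) proves the first assertion. The second then follows from Theorem 1. ∎

## 6. Proof of Theorem 3

Here the constants may depend on $\alpha,p,\theta,R,M,d$ and the basis. Put $\delta=\alpha+1-1/p>0$. The next lemma is proved in Appendix A.

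**Lemma 5.** *Let $f\in\mathcal F$, let $W$ be a union of $V\ge1$ intervals $(k,k+1]$ with $k\in\mathbb Z$, and let $K\ge V$. There is a partition of $W$ into at most $CK$ intervals, and a piecewise polynomial $g$ of degree at most $d$ on it, such that $\int_W|f-g|\le CK^{-\alpha}V^\delta$.*

When $\theta>0$, let $\omega(u)=[\beta^{-1}(u)/(nu^{1+1/\alpha+\kappa})]^\gamma$. For $s\ge0$, define

$$\mu_s=2^{-s(1/\theta-1)},\quad\varepsilon_s=\mu_s\min\{1,\omega(\mu_s)\},\quad k_s=\mu_s^{-\kappa}\varepsilon_s^{-1/\alpha},\quad t_s=\min\{n,\beta^{-1}(\mu_s)\}.$$

As $\omega$ is non-increasing, $r_n(\beta)$ is of the order of $\sum_s\varepsilon_s$. Using $\mu_s^{-\alpha\kappa}=2^{s\delta}$ and $\theta\le p$, we get

$$k_s^{-\alpha}2^{s\delta}=\varepsilon_s,\qquad k_s\ge2^s,\qquad n\varepsilon_s^2\le k_s\mu_st_s.\tag{17}$$

If $\omega(\mu_s)\le1$, then $t_s=\beta^{-1}(\mu_s)$ and the last relation is an equality.

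### 6.1. Upper bound when $\theta>0$

If $\omega(1)>1$, then $r_n(\beta)=1$ and the zero estimator suffices. Otherwise, let $S$ be the last index with $\omega(\mu_S)\le1$, and take $T=t_S$. Then

$$\beta(T)\le\mu_S\le C\varepsilon_{S+1}.$$

Rank the intervals $(k,k+1]$ by decreasing mass. By the tail condition, the $i$-th has mass at most $Ci^{-1/\theta}$. Let $W_s$ be the union of those with ranks in $[2^s,2^{s+1})$, so that $P(W_s)\le C\mu_s$. The complement of $W_0\cup\dots\cup W_S$ consists of at most $2^{S+1}$ intervals, of total mass at most $C\mu_S$.

Let $\eta=\min\{1,\delta/(2\alpha)\}$. For $s\le S$, apply Lemma 5 to $W_s$ with

$$K_s=\min_{s\le s'\le S}k_{s'}2^{-\eta(s'-s)}\ \ge\ 2^s.$$

Adding the complementary intervals gives a partition $m$ with $|m|\le Ck_S$. By (17),

$$e(m)\le C\sum_{s\le s'\le S}\varepsilon_{s'}2^{-\delta(s'-s)/2}+C\mu_S\le Cr_n(\beta),\qquad\frac{|m|T}n\le C\frac{\varepsilon_S^2}{\mu_S}\le C\varepsilon_S.$$

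Formula (2) gives $G_T(C\mu_s)\le C\sum_{s'=s}^S\mu_{s'}t_{s'}$. Count the complementary intervals with the cells of $W_S$. Lemmas 1.1 and 1.2 then yield

$$\Sigma_T(m)\le C\sum_{s\le s'\le S}\sqrt{\frac{K_s\mu_{s'}t_{s'}}n}\le C\sum_{s\le s'\le S}\varepsilon_{s'}2^{-\eta(s'-s)/2}\le Cr_n(\beta).$$

Since $T$ does not depend on $f$, Lemma 3 proves the minimax upper bound.

Suppose now that $r_n(\beta)\le(\log n)^{-\alpha}$. Then $k_s\ge\varepsilon_s^{-1/\alpha}\ge c\log n$ for all $s$. The same $T$ gives

$$\rho_n(\beta)\le C\sum_{s\le S}\sqrt{k_s\mu_st_s/n}+Ck_ST/n+\beta(T)\le Cr_n(\beta),$$

and Theorem 1 bounds the risk of $\hat f$.

### 6.2. Upper bound when $\theta=0$

At most $2M$ intervals $(k,k+1]$ carry mass. Take $T$ achieving the minimum in $r_n(\beta)$, and let $K=(n/T)^{1/(\alpha+1)}$. Lemma 5 gives a partition with $|m|\le CK$ and $e(m)\le CK^{-\alpha}$. We have

$$K^{-\alpha}=\frac{KT}n\le r_n(\beta),\qquad\sqrt{\frac{KB(T)}n}\le\frac{KT}n+\frac{B(T)}T=r_n(\beta),\qquad\beta(T)\le\frac{B(T)}T.$$

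Lemmas 1.2 and 3 prove the upper bound. If $r_n(\beta)\le(\log n)^{-\alpha}$, then $K\ge\log n$, so $\rho_n(\beta)\le Cr_n(\beta)$ and Theorem 1 applies.

### 6.3. Lower bounds

Fix a non-zero smooth function $\chi$ supported in $(0,1)$, with $|\chi|\le1$ and $\int\chi=0$. A *$K$-pattern* on an interval is obtained by cutting it into $K$ equal pieces and placing on each piece a copy of $\pm\chi$, rescaled horizontally.

We use Assouad's argument [Yu97] in the following form. Suppose that changing any single sign gives two sample laws with Kullback divergence at most $1/2$, and hence total variation at most $1/2$. Averaged over the signs, the risk of any estimator on the corresponding piece is then at least a quarter of the $\mathbb L^1$ distance between the two densities. These bounds add over the pieces.

*Case $\theta>0$.* Let $f^\circ$ be the density proportional to $(1+x^2)^{-1/(2\theta)}$. Let $s$ range over a finite subset of $\mathbb N$, and let $u_s$ be a $\lceil k_s\rceil$-pattern on $E_s=(2^s,2^{s+1}]$. Apply Lemma 4 with $T=n$ and

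$$f_0=f^\circ-c_1\sum_s2^{-s/\theta}1_{E_s},\qquad f_t=c_1\sum_{s:\,t_s=t}2^{-s/\theta}\Big(1_{E_s}+\frac{\varepsilon_s}{2\mu_s}u_s\Big).$$

Note that $t_s>k$ implies $\mu_s\le\beta(k)$. So, for a small $c_1\le1/16$ depending only on $\theta$, condition (13) holds and $f_0\ge0$. The marginal density is

$$f=f^\circ+\frac{c_1}2\sum_s2^{-s}\varepsilon_su_s.$$

By Lemma 4.2 and (17), changing one sign costs a divergence of at most $8c_1n\varepsilon_s^2/(k_s\mu_st_s)\le1/2$. The minimax risk over this family is thus at least $c\sum_s\varepsilon_s$. Letting the finite set increase to $\mathbb N$ gives $c\,r_n(\beta)$.

It remains to check that $f\in\mathcal F$. Since $f(x)\le C(1+|x|)^{-1/\theta}$, the tail condition holds for $M$ large enough. By the vanishing moments of $\psi$ and (17), the $s$-th perturbation contributes to $2^{j/2}|c_{j,k}|$ at most

$$C2^{-s}\varepsilon_s\min\{1,(2^{-j-s}k_s)^\tau\}\le C2^{-s}\varepsilon_s(2^{-j-s}k_s)^\alpha=C2^{-j\alpha}2^{-s/p}.$$

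It contributes only when $2^s$ is of the order of $1+2^{-j}|k|$. Moreover, the $\tau$-th derivative of $f^\circ$ is $O((1+|x|)^{-1/\theta-\tau})$, and $\theta\le p$. Hence

$$|c_{j,k}|\le C2^{-j(\alpha+1/2)}(1+2^{-j}|k|)^{-1/p},$$

with $C$ independent of $R$ and $M$. This gives the smoothness condition for $R$ large enough.

*Case $\theta=0$.* Let $T$ be the smallest integer with $B(T)/T\le(T/n)^{\alpha/(\alpha+1)}$, so that $2\le T\le n$. Put $\varepsilon=B(T)/T$. By minimality, $\varepsilon\ge\frac14(T/n)^{\alpha/(\alpha+1)}$. Thus $r_n(\beta)\le5\varepsilon$ and $\varepsilon^{1+1/\alpha}\le T/n$.

Let $f^\circ$ be a smooth, compactly supported density that is at least $1/16$ on $[0,1]$. Let $u$ be a $K$-pattern on $[0,1]$ with $K=\lceil\varepsilon^{-1/\alpha}\rceil$. For $t\ge1$, let $16w_t$ be the length of $\{v\in(0,1]:\min(T,\beta^{-1}(v))=t\}$. Then (13) holds, and (2) gives $\sum_ttw_t=T\varepsilon/16$. Take

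$$f_0=f^\circ-\tfrac1{16}1_{[0,1]},\qquad f_t=w_t\Big(1_{[0,1]}+\frac t{2T}u\Big).$$

The marginal density is $f^\circ+\varepsilon u/32$. It has a fixed compact support and $\varepsilon K^\alpha\le C$, so it lies in $\mathcal F$ by the computation above. Changing one sign costs a divergence of at most

$$\frac{8n}{KT^2}\sum_ttw_t=\frac{n\varepsilon}{2KT}\le\frac12 .$$

The minimax risk is therefore at least $c\varepsilon$. ∎

## A. Proof of Lemma 5

For a dyadic interval $A$ of length $2^{-j}$ with $j\ge0$, let $e_A$ be the $\mathbb L^1(A)$ distance from $f$ to the polynomials of degree at most $d$. We first show that

$$\|(e_A)_{|A|=2^{-j}}\|_{p,\infty}\le C_22^{-j\delta}.\tag{18}$$

Put $x_{i,k}=2^{-i/2}|c_{i,k}|$. Then $\|x_{i,\cdot}\|_{p,\infty}\le C2^{-i\delta}$ for all $i\ge-1$. For $i=-1$, this comes from the tail condition and $\theta\le p$. Let $y_{i,A}$ be the sum of the $x_{i,k}$ over those $k$ for which the support of $\bar\psi_{i,k}$ meets $A$. Taylor's formula, applied to the wavelets with $i<j$, gives

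$$e_A\le C\sum_{i<j}2^{-(j-i)(\tau+1)}y_{i,A}+C\sum_{i\ge j}y_{i,A}.$$

For $i<j$, each $y_{i,A}$ has at most $C$ terms, and each $x_{i,k}$ occurs at most $C2^{j-i}$ times. The $i$-th term above thus has weak norm at most $C2^{-j\delta}2^{-(j-i)(\tau-\alpha)}$.

For $i\ge j$, each $y_{i,A}$ has at most $C2^{i-j}$ terms, and each $x_{i,k}$ occurs at most $C$ times. The map $x_{i,\cdot}\mapsto y_{i,\cdot}$ therefore has norm at most $C2^{(i-j)(1-1/q)_+}$ on $\ell^q$, for $0<q\le\infty$. When $p<\infty$, apply the Marcinkiewicz theorem between two exponents close to $p$. Since $\delta>(1-1/p)_+$, we get in all cases $\|y_{i,\cdot}\|_{p,\infty}\le C2^{-j\delta}2^{-c(i-j)}$.

These bounds decay geometrically in $|i-j|$. They can therefore be summed in the weak quasi-norm, by splitting the threshold geometrically among the terms. This proves (18).

We now follow [BS67]. Starting from the unit intervals of $W$, halve every interval $A$ for which $e_A>z$, where $z=C_2K^{-1/p}(V/K)^\delta$. By (18), the number of intervals halved at level $j$ is at most

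$$\min\big\{V2^j,\ K(K2^{-j}/V)^{\delta p}\big\}.$$

When $p=\infty$, none is halved once $V2^j\ge K$. The process thus stops with at most $CK$ intervals, each with $e_A\le z$. The total error is at most $CKz\le CK^{-\alpha}V^\delta$. ∎

## B. Proof of Proposition 4

We first assign the observations to the $K$ bins, and then place them independently and uniformly within their bins. Consider two ways of making the assignment.

- Choose a random set of $K/2$ bins and sample independently and uniformly from it. Two given observations share a bin with probability $2/K$.
- Put exactly $n/K$ observations in each bin, in random order. Two given observations share a bin with probability $(1-\eta)/K$, where $\eta=(K-1)/(n-1)$.

Use the first with probability $w=\eta/(1+\eta)\ge K/(4n)$, and the second otherwise. Two observations then share a bin with probability exactly $1/K$. The law is invariant under permutations of the bins and of the observations. The sample is therefore exchangeable, pairwise independent and uniform.

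With probability $w$, and given the chosen set, the data are an independent sample from a histogram at $\mathbb L^1$ distance $1$ from $1_{[0,1]}$. The triangle inequality concludes the proof. ∎
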